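# A Sharp Dimension–Gap Window for Joint Lower Bounds in Zeroth-Order Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In which dimensions, and for which initial gaps, is the standard zeroth-order rate optimal? For $H$-smooth objectives on $\mathbb R^d$ with gap $\Delta$ and reusable $L_0$-Lipschitz samples, $O(dL_0^2\Delta H/\epsilon^4)$ values suffice to find an $\epsilon$-stationary point. Xia and Yuan matched this rate when $\Delta H\le L_0^2$ and $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$, and extended their bound to polynomially larger gaps. We prove the matching lower bound in every dimension above a universal constant, whenever
$$\frac{\Delta H}{\epsilon^2}\le\Big(1+\frac{L_0^2}{d\epsilon^2}\Big)^{cd}.$$
Thus $\Theta(d\epsilon^{-4})$ is already the minimax rate in fixed dimension, and in high dimension the gap may be exponential in $L_0^2/\epsilon^2$. An algorithm shows that this window is sharp up to the value of $c$. Both results also hold for Goldstein stationarity.

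## 1 Introduction

A zeroth-order method seeks a point with $\|\nabla f(x)\|\le\epsilon$ while seeing only values of sample functions whose average is $f$. Its cost depends on the dimension $d$ and on two ratios,
$$\sigma=L_0/\epsilon,\qquad \Gamma=\Delta H/\epsilon^2 .$$

**Known upper bounds.** One reliable descent step costs $O(d\sigma^2)$ values, and the gap allows $O(\Gamma)$ steps. The resulting rate $O(d\sigma^2\Gamma)$ goes back to Ghadimi and Lan [GL13]. Kornowski and Shamir [KS24] attained it for Goldstein stationarity, building on [LZJ22, CMO23].

**Earlier joint lower bounds.** Zhang et al. [Z+26] proved $\Omega(d\sigma^2\Gamma)$ when queries, outputs and the gap are confined to a ball. Xia and Yuan [XY26] treated all of $\mathbb R^d$. Their main theorem gives $\Omega(d\sigma^2t)$, where $t=\min\{\Gamma,\sigma^2\}$, provided $d\gtrsim t\log(\sigma t)$. For $d\gtrsim\sigma^2\log\sigma$ they reach $\Gamma\le\sigma^{2p}$, with constants that deteriorate in $p$. They ask whether linear dependence on the gap becomes optimal above some dimension threshold.

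For exact gradients, without a Lipschitz bound on $f$, constant-dimensional lower bounds were proved by Zhou, Liu and Suzuki [ZLS26] and by Ou, Paudice and Wang [OPW26]. Liu and Wu [LW26] study the interplay of gap and dimension for weakly convex objectives.

**The sharp window.** We answer the question of [XY26] in terms of
$$\Lambda=d\log(1+\sigma^2/d).$$
Linear dependence is optimal when $\log\Gamma\le c\Lambda$, and it fails when $\log\Gamma/\Lambda\to\infty$. A gap polynomial in $\sigma$ needs only constant dimension. Since $\Lambda\le\sigma^2$, no dimension suffices when $\log\Gamma\gg\sigma^2$.

**Organization.** Section 2 states the results. Section 3 proves the lower bound and Section 4 gives the algorithm. Section 5 transfers both between the two stationarity notions. The appendices contain the external tools and the geometric estimates.

## 2 Oracle Model and Main Results

We use the model of [XY26]. The objective is the average $f$ of a finite family $(f_\xi)_{\xi\in\Xi}$ on $\mathbb R^d$, with
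$$f(0)-\inf f\le\Delta,\qquad \operatorname{Lip}(\nabla f)\le H,\qquad \frac1{|\Xi|}\sum_\xi\operatorname{Lip}(f_\xi)^2\le L_0^2. \tag{1}$$
A query $(\xi,x)$ returns $f_\xi(x)$. Algorithms may randomize, adapt, reuse labels and output any point. Let $N$ be the least worst-case expected cost of finding $\|\nabla f(\widehat x)\|\le\epsilon$ with probability at least $2/3$ on every instance.

**Notation.** Norms are Euclidean or operator norms, $B(x,r)$ is a closed ball, and $c,C$ are positive universal constants.

**Theorem 2.1 (Global lower bound).** *If $\min\{d,\sigma,\Gamma\}\ge C$, then*
$$N\ge c\,d\sigma^2\min\{\Gamma,e^{c\Lambda}\}
=c\,\frac{dL_0^2}{\epsilon^2}\min\Big\{\frac{\Delta H}{\epsilon^2},\Big(1+\frac{L_0^2}{d\epsilon^2}\Big)^{cd}\Big\}.$$
*This holds even if every sample is $L_0$-Lipschitz.*

**Theorem 2.2 (Sharpness of the window).** *For all $d,\sigma,\Gamma\ge1$,*
$$N\le C\,d\sigma^2\Gamma\exp\big(-c\sqrt{(\log\Gamma)/\Lambda}\big).$$

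Hence $N\asymp d\sigma^2\Gamma$ when $\log\Gamma\le c\Lambda$ and $\min\{d,\sigma,\Gamma\}\ge C$. Conversely, $N=\Omega(d\sigma^2\Gamma)$ forces $\log\Gamma=O(\Lambda)$.

**Goldstein stationarity.** Let $g_\delta(x)$ be the least norm of a convex combination of Clarke subgradients of $f$ at points of $B(x,\delta)$.

**Theorem 2.3 (Goldstein bounds).** *Drop smoothness from (1) and require $g_\delta(\widehat x)\le\epsilon$. Then Theorems 2.1 and 2.2 hold with $\Gamma=\Delta/(\delta\epsilon)$.*

### 2.1 Comparison of the bounds

| Work | Dimension | Range of the bound $\Omega(d\sigma^2\Gamma)$ | Domain |
|---|---|---|---|
| [Z+26] | $d\gtrsim\log(\sigma\Gamma)$ | all $\Gamma\ge C$ | Ball |
| [XY26], main theorem | $d\gtrsim\Gamma\log(\sigma\Gamma)$ | $\Gamma\le\sigma^2$ | Global |
| [XY26], depth $p$ | $d\ge C_p\sigma^2\log\sigma$ | $\Gamma\le\sigma^{2p}$, constant depends on $p$ | Global |
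| **Theorem 2.1** | $d\ge C$ | $\Gamma\le(1+\sigma^2/d)^{cd}$ | Global |

If $d,\sigma\ge k$, then $\Lambda\ge k\log\sigma$. Theorem 2.1 therefore gives the main bound of [XY26] in constant dimension. It gives their depth-$p$ bound for $d,\sigma\ge Cp$, with a constant independent of $p$. Their further bound, logarithmic in the gap, exceeds ours only when $\Gamma$ is doubly exponential in $\sigma^2$.

### 2.2 Proof overview

The objective has $T$ nested wells that move with a time coordinate. Nested plateaus around a random curve also underlie [ZLS26]. Here they must obey a Lipschitz budget. To hide a well in dimension $d$, we displace it by about $T^{C/d}$ times its radius. Making the displacements at different scales orthogonal lets their speeds add in squares. Together these requirements produce the window $T\le(1+\sigma^2/d)^{cd}$.

Each stage has a gate whose direction appears in a noisy linear term, as in [Z+26]. We bound its information by the score and log-Sobolev method of [XY26], adapted to bounded noise.

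In small dimension, an algorithm could bypass the gates by searching for the wells directly. We prevent this by expanding the wells in a public spline basis and perturbing the coefficients. Finally, following the breakpoint idea of [OPW26], we cut the construction at one neglected stage. We show that the noise hides this cut.

## 3 Construction and Proof of the Joint Bound

An unused coordinate changes nothing, so assume $d=2n+1$. Write $x=(s,z)$, with time $s\in\mathbb R$ and $z=(z',z'')\in\mathbb R^n\times\mathbb R^n$. Fix $\sigma\ge1$ and an integer $T$, where
$$X=1+\sigma^2/n,\qquad \beta=X^{1/4}/\sigma,\qquad 1\le T\le X^{n/2048}. \tag{2}$$
We choose universal constants in the following order: $\eta=10^{-5}$, a large integer $K$, a small $\kappa>0$, and a lower bound $n_0\ge1024$ on $n$.

### 3.1 Global geometry and stage isolation

**Key idea.** The floor of well $j$ descends until time $j+1$ and then rises. Where it turns, a weak slope leads into well $j+1$. Old wells fade, so only a few exist at each scale.

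**Profiles.** Put $\tau=1/(20K)$ and fix three smooth functions.

- The cutoff $\psi$ equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$, with $\psi'<0$ in between.
- The ramp $R$ is convex, vanishes on $(-\infty,2\tau]$, and has slope $1$ on $[3\tau,\infty)$.
- The window $\zeta\ge0$ equals $1$ on $[2\tau,4\tau]$ and is supported in $(\tau,5\tau)$.

The soft minimum $m(x,y)=xy/(x+y)$ lies between $\frac12\min\{x,y\}$ and $\min\{x,y\}$. Set
$$A(x)=\beta x+x^{3/4},\qquad \vartheta(x)=(1+m(x,X))^{1/64},\qquad \varrho(x)=A(x)/\vartheta(x).$$

**Levels.** Let $\ell_{-1}=1/K$, $\ell_0=1$ and $K_0=K$. For $k\ge1$, let
$$K_k=\lceil K\vartheta(\ell_{k-1})^4\rceil,\qquad \ell_k=K_k\ell_{k-1}.$$
The *level* of stage $j\in\{1,\dots,T\}$ is the largest $k$ with $\ell_k\mid j$. Its *age* is $u_j=s-j$. For a stage of level $k$ and positive age, define
$$b_j=m\big(u_j,\ell_k/\sqrt{K_k}\big),\qquad a_j=A(b_j)\,\psi\Big(\frac{u_j}{4\ell_k}\Big),\qquad r_j=\eta\varrho(b_j).$$
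The stage is *alive* when $\tau\le u_j\le\ell_k+\ell_{k-1}$. In that case
$$r_j/a_j=\eta/\vartheta(b_j). \tag{3}$$
Stage $0$ is always alive and has $r_0=\frac12\sqrt{1+s^2}$.

**Hidden keys.** Call a stage *long* if its level satisfies $\ell_k>X$. Draw $v_1,\dots,v_T\in\mathbb R^n$ in order. The vector $v_j$ is uniform among the unit vectors orthogonal to every earlier long $v_i$ with $j-i<4\ell_k$, where $k$ is the level of $i$.

Consecutive lengths $\ell_k>X$ have ratio at least $(eX)^{1/16}$. By (2), the number $M_0$ of long levels satisfies
$$M_0\le1+\frac{16\log T}{\log(eX)}\le1+\frac{\min\{n,\sigma^2\}}{128}. \tag{4}$$
There are at most $4M_0$ constraints, so $v_j$ is drawn in dimension at least $n/2+1$.

Independently, draw gate keys $w_1,\dots,w_T$ uniformly from $\mathbb S^{n-1}$. The well centers are $\gamma_0=0$ and
$$\gamma_j(s)=\sum_{i=1}^ja_ie_i,\qquad e_i=\big((1-\psi(2Ku_i))v_i,\ \psi(Ku_i)w_i\big).$$
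Thus $e_i$ changes from $(0,w_i)$ to $(v_i,0)$ between ages $5\tau$ and $1/K$.

**The objective.** Let $\phi_0=1$, and let $\phi_j=\psi((u_j-\ell_k)/\ell_{k-1})$ for a stage of level $k$. Define floors, plateau values and well depths by
$$V_j=-s+2R(u_{j+1}),\quad G_0=V_0,\quad G_j=\phi_jV_j+(1-\phi_j)G_{j-1},\quad h_j=G_{j-1}-G_j .$$
Put
$$\chi_j=\psi\Big(\frac{\|z-\gamma_j\|}{r_j}\Big),\qquad Q_j=\zeta(u_{j+1})\,\psi\Big(\frac{\|z-\gamma_j\|}{2r_j}\Big)\|z-\gamma_j\|^2 .$$
The well term and the gate term are
$$U=G_0+R(\|z\|-r_0/4)+\kappa Q_0+\sum_{j=1}^T(\kappa Q_j-h_j\chi_j), \tag{5}$$
$$P_w=-2\kappa\sum_{j=1}^T\zeta(u_j)\,a_j\,\psi(\|z''\|/2)\,\langle z'',w_j\rangle. \tag{6}$$
Summands are zero at nonpositive ages. Let $U^{<J}$ be (5) with the sum restricted to $j<J$. The summands of (6) have disjoint, public supports. Thus $P_w$ and its first two derivatives are bounded by $C\kappa\max_j\|w_j\|$.

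The next two lemmas are proved in Appendix B.

**Lemma 3.1 (Regularity and stationary localization).** *For all keys, $U$ is smooth, equals $-s$ on $B(0,1/8)$, and satisfies*
$$U\ge-T-2,\qquad\operatorname{Lip}(U)\le C\sigma,\qquad\|D^2U\|+\|D^3U\|\le C.$$
*For a universal $e_*>0$, we have $\|\nabla(U+P_w)\|\ge4e_*$ outside*
$$\mathcal Z=\{(s,z):2\tau\le u_{T+1}\le3\tau,\ \|z-\gamma_T\|\le r_T\}.$$

**Lemma 3.2 (Stage isolation).** *Fix $1\le J\le T$, a point $(s,z)$, and all keys except $\Theta_J=(w_J,v_J,\dots,v_T)$. Over the conditional law of $\Theta_J$,*
$$\mathbb E\big[(U-U^{<J})(s,z)^2\big]\le\frac{C(2\eta)^{n/2}}{1+(s-J)^2},\qquad \mathbb P\big((s,z)\in\mathcal Z\big)\le\eta^{n/2}.$$

### 3.2 Information bounds under sample reuse

**Key idea.** When $\log T\gg n$, the largest of $T$ Gaussian vectors would exceed the Lipschitz budget. Conditioning each vector on a public ball bounds the noise and preserves the information estimate.

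Put $\theta=n/\sigma^2$. Let $\mathsf Q_w$ be $\mathcal N(w,\theta^{-1}I_n)$ conditioned on $B(0,3\sigma)$.

**Lemma 3.3 (Bounded gate noise).** *For unit $w$, the law $\mathsf Q_w$ has mean $\alpha w$, where $\alpha\ge1/8$ does not depend on $w$. Let $w$ be uniform on $\mathbb S^{n-1}$ and, given $w$, let $Y_1,\dots,Y_M\sim\mathsf Q_w$ be independent. The transcript $\mathcal T$ of at most $t$ adaptive measurements $\langle e,Y_\xi\rangle$ satisfies $I(w;\mathcal T)\le2t/\sigma^2$.*

*Proof.* The laws $\mathsf Q_w$ form an exponential family with natural parameter $\theta w$. By symmetry the mean is $\alpha w$, where
$$\alpha=\theta\int_0^1\operatorname{Var}_{\mathsf Q_{aw}}\langle Y,w\rangle\,da.$$
The conditioning event has probability at least $1/2$, so $\langle Y,w\rangle$ has density at most $2\sqrt{\theta/2\pi}$. A density bounded by $p$ has variance at least $1/(12p^2)$. Hence $\alpha\ge\pi/24>1/8$.

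The likelihood of $\mathcal T$ relative to $w=0$ is positive and smooth in $w$. Its logarithmic gradient is
$$\theta\sum_\xi\big(\mathbb E_w[Y_\xi\mid\mathcal T]-\mathbb E_wY_\xi\big). \tag{7}$$
Given $w$ and past replies, the $Y_\xi$ remain independent. Let $\Pi$ project onto the orthogonal complement of the directions already measured for label $\xi$. Then $\Pi Y_\xi$ has law $\mathcal N(\Pi w,\theta^{-1}\Pi)$ conditioned on a centered ball. Its mean is parallel to $\Pi w$, and its covariance is at most $\theta^{-1}I$ by (A2).

A new measurement may be taken along a unit vector $e$ in the range of $\Pi$. It changes only the conditional mean of $Y_\xi$, and the change lies in $\operatorname{span}\{e,\Pi w\}$. By Jensen's inequality, this martingale increment has second moment at most $2/\theta$. Thus (7) has second moment at most $2\theta t$. Apply (A1) to the posterior and average:
$$I(w;\mathcal T)\le\frac{2\theta t}{2(n-2)}\le\frac{2t}{\sigma^2}.\qquad\square$$

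### 3.3 Global regularity and finite-sample realization

**Key idea.** After $U$ is replaced by a spline, one query depends on at most $4^d$ coefficients. Independent noise masks each of them, even under reuse. The factor $(2\eta)^{n/2}$ in Lemma 3.2 absorbs the factor $4^d$.

Let $S$ be the cubic spline operator (A5) with mesh $\mu=c/d^2$, and put $\omega=\sigma\mu/\sqrt d$. For each label $\xi\le M$, draw the following independently, given the keys:

- vectors $Y_{\xi,j}\sim\mathsf Q_{w_j}$ for $1\le j\le T$;
- numbers $\nu_\xi(y)$ with density $\cos^2(\pi t/2)$ on $[-1,1]$, for $y\in\mu\mathbb Z^d\cap B(0,4T)$.

Set $\nu_\xi=0$ at all other grid points. The samples and the objective are
$$F_\xi=S(U+\omega\nu_\xi)+P_{Y_\xi/\alpha},\qquad f=\frac1M\sum_{\xi=1}^MF_\xi .$$

**Lemma 3.4 (Finite population).** *Every $F_\xi$ is $C\sigma$-Lipschitz. For large $M$, with probability at least $0.99$,*
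$$f(0)-\inf f\le CT,\qquad\operatorname{Lip}(\nabla f)\le C,\qquad\|\nabla f\|>e_*\text{ outside }\mathcal Z. \tag{8}$$

*Proof.* By (A5) and Lemma 3.1, each first or second partial derivative of $SU-U$ is at most $C\mu\sqrt d$ in absolute value. With a small enough constant in $\mu$, this gives $\|\nabla SU-\nabla U\|\le e_*$ and $\|D^2SU\|\le C$. Also $SU\ge-T-2$ and $SU(0)\le1$.

Each partial derivative of $\omega S\nu_\xi$ is at most $2\omega/\mu$ in absolute value, so this term is $2\sigma$-Lipschitz. Since $\|Y_{\xi,j}/\alpha\|\le24\sigma$, the first claim follows.

The difference $f-SU-P_w$ is a linear combination of finitely many fixed functions with bounded derivatives through order two. Its coefficients are averages of $M$ bounded, centered, conditionally independent variables. For large $M$, this difference and its first two derivatives are uniformly at most $e_*$ with probability at least $0.99$. This gives (8). $\square$

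### 3.4 Sequential query complexity

**Lemma 3.5 (A neglected stage).** *Put $q=n\sigma^2/400$. An algorithm making at most $qT/500$ queries outputs a point of $\mathcal Z$ with probability at most $1/20$.*

*Proof.* Strengthen the oracle. A query $(\xi,x)$ returns every coefficient $U(y)+\omega\nu_\xi(y)$ used by the spline at $x$. If $u_j\in(\tau,5\tau)$ for some stage $j\ge1$, it also returns $\langle z'',Y_{\xi,j}\rangle$. These data determine $F_\xi(x)$.

**Choosing the stage.** Let $s_t$ be the time coordinate of query $t$, and put
$$\Sigma_J=\sum_t\frac1{1+(s_t-J)^2}.$$
One query contributes at most $5$ to $\sum_J\Sigma_J$. Hence some fixed $J\in\{1,\dots,T\}$ has $\mathbb E\Sigma_J\le q/100$. Abort the algorithm, with output $0$, just before $\Sigma_J$ would exceed $q$. This changes its run with probability at most $0.01$. The modified algorithm measures gate $J$ at most $2q$ times.

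Define
$$\mathcal E=\frac2{\omega^2}\sum_t\ \sum_{y\text{ used by query }t}(U-U^{<J})(y)^2,\qquad E=\{\mathcal E>10^{-4}\}\cup\{\widehat x\in\mathcal Z\}.$$

**The reference experiment.** Run the modified algorithm with $U^{<J}$ in place of $U$, keeping all gates. Condition on its coins, the grid noise, the keys outside $\Theta_J$, and all $Y_{\xi,j}$ with $j\ne J$. The transcript now depends on $\Theta_J$ only through the measurements of gate $J$. Lemma 3.3 gives $I(\Theta_J;\mathcal T)\le n/100$.

If $\Theta_J$ were independent of $\mathcal T$, Lemma 3.2 would give
$$\mathbb E\mathcal E\le C\omega^{-2}4^d(2\eta)^{n/2}q\le Cn^6\big(16\sqrt{2\eta}\big)^n\le Cn^6e^{-2n}.$$
Under that product law, $E$ has probability at most $Cn^6e^{-2n}+\eta^{n/2}\le e^{-n}$, by the choice of $n_0$. By (A3), its probability in the reference experiment is at most $0.01+(\log2)/n\le0.02$.

**Transfer to the actual oracle.** Now fix the coins, all keys and all gate vectors. Stop either experiment just before $\mathcal E$ would exceed $10^{-4}$.

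The experiments differ only by shifts of the grid coefficients. All nonzero shifts occur in $B(0,4T)$, since alive stages $j\ge1$ have $0\le s\le3T$ and their wells lie within radius $r_0$ by Lemma B.1.

The square root of the noise density has a derivative of squared $L^2$ norm $\pi^2/4$. Its translates by $0$ and $a$ therefore have Hellinger affinity at least $1-2a^2$. A repeated coefficient supplies no new observation. By (A6), the stopped transcripts have total variation distance at most $\sqrt{2\cdot10^{-4}}<0.015$.

The stopped transcript determines $E$. The original output therefore lies in $\mathcal Z$ with probability at most $0.01+0.02+0.015<1/20$. $\square$

**Proof of Theorem 2.1.** Use the construction with $c\sigma$ in place of $\sigma$, and take
$$T=\big\lfloor\min\{c\Gamma,X^{n/2048}\}\big\rfloor.$$
Concavity of the logarithm gives $n\log X\ge c\Lambda$. Rescale the samples to
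$$(\epsilon\lambda/e_*)F_\xi(x/\lambda),\qquad \lambda=C\epsilon/(e_*H).$$
With suitable constants, each sample is $L_0$-Lipschitz. On the event (8), the family satisfies (1), and all its $\epsilon$-stationary points lie in $\lambda\mathcal Z$.

Truncate a correct algorithm after $\lfloor qT/500\rfloor$ queries and apply Lemma 3.5. With probability at least $0.99\cdot\frac23-\frac1{20}>\frac12$, the instance is admissible and the original run exceeds this budget. Some admissible family therefore has expected cost at least $qT/1000$, which is the stated bound. $\square$

## 4 Sharpness of the Gap Window

We prove the upper bound for Goldstein stationarity, with $\Gamma=\Delta/(\delta\epsilon)$. Auxiliary notation is local to this section.

**Key idea.** A path of bounded speed cannot change direction substantially at every scale. The same principle underlies selective prediction [Dru13, QV19]. We occasionally skip half of a recursive descent by extrapolating its first half. A search over $e^{O(\Lambda)}$ points per scale repairs the guess.

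### 4.1 One descent step

This step is the method of [CMO23, KS24]. Let $f_\rho$ be the smoothing in (A7), with $\rho=\delta/(2\sigma)$, and put
$$\varphi(x)=\frac2{\delta\epsilon}f_\rho(\delta x/2).$$
Then $\varphi$ is $\sigma$-Lipschitz and $\varphi(0)-\inf\varphi\le3\Gamma$. Call $x$ *bad* if $g_\delta(\delta x/2)>\epsilon$.

**Lemma 4.1.** *From any $x$, one can use $Cd\sigma^2$ queries to find $x^+$ with $\|x^+-x\|\le1$ and*
$$\mathbb E[\varphi(x)-\varphi(x^+)]\ge\mathbf 1\{x\text{ is bad}\}-0.01.$$

*Proof.* Work in the original coordinates, starting at $x_0=\delta x/2$. Take $G$ from (A7), $t=\lceil(200G/\epsilon)^2\rceil$ and $D=\delta/(2t)$. Choose increments $e_i=x_i-x_{i-1}$ by online gradient descent on $B(0,D)$. Feed it the estimate $g_i$ of $\nabla f_\rho(y_i)$, where $y_i$ is uniform on $[x_{i-1},x_i]$. By (A7) and (A8),
$$\mathbb E[f_\rho(x_t)-f_\rho(x_0)]=\mathbb E\sum_i\langle g_i,e_i\rangle\le2DG\sqrt t-D\,\mathbb E\Big\|\sum_i\nabla f_\rho(y_i)\Big\|.$$
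Every $B(y_i,\rho)$ lies in $B(x_0,\delta)$, so the last norm is at least $t\,g_\delta(x_0)$. Rescaling proves the claim. $\square$

After $\lceil30\Gamma\rceil$ steps, a uniformly chosen starting point of a step is bad with probability at most $0.11$. This proves the theorem when $\log\Gamma\le C_0\Lambda$, for any fixed $C_0$.

Assume from now on that $\log\Gamma>C_0\Lambda$, with $C_0$ large. Put
$$\varsigma=\min\{\sigma,\sqrt d\},\qquad\gamma=\Gamma^{-1/10}.$$
We will use $\Lambda\ge\varsigma^2\log2$ and $\Lambda\ge\log(1+\sigma^2)$.

### 4.2 Repaired extrapolation

Two queries with a common label and smoothing shift estimate $\varphi(x)-\varphi(y)$ without bias. The second moment is at most $\sigma^2\|x-y\|^2$. We always average $\lceil\Gamma^{1/2}\rceil$ such estimates. If $\|x-y\|\le L$, the error exceeds $\gamma L$ with probability at most $\sigma^2\Gamma^{-3/10}$.

**Lemma 4.2.** *Let $z\in B(y,L)$. From at most $\Gamma^{1/10}$ estimates, each accurate to $\gamma L$, one can choose $y'\in B(y,L)$ such that*
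$$\varphi(y')+\|y'-z\|\le\varphi(y_2)+3\varsigma\|y_2-z\|+4\gamma L\qquad\text{for all }y_2\in B(y,L). \tag{9}$$

*Proof.* The candidates include $z$. If $\varsigma<\sigma$, add a maximal $\varsigma t/(2\sigma)$-separated subset of $B(y,L)\cap B(z,t)$ for each radius $t=2^{1-i}L\ge\gamma L/\sigma$, $i\ge0$. Each subset has at most $(5\sigma/\sqrt d)^d\le e^{3\Lambda}$ points. There are $O(\log\Gamma)$ radii, so the total is at most $\Gamma^{1/10}$.

Every $y_2$ has a candidate $v$ with $\sigma\|v-y_2\|\le\varsigma\|y_2-z\|+\gamma L$. Choose the candidate minimizing the estimate of $\varphi(v)-\varphi(y)+\|v-z\|$. This function is $2\sigma$-Lipschitz, which gives (9). $\square$

Let $\ell=\lceil\Gamma^{9/10}\rceil$, let $m$ be least with $2^m\ell\ge3000\Gamma$, and set $p=1/(1600\varsigma\sqrt m)$. Run $\mathsf D_m(0)$, defined as follows.

- **Leaf $\mathsf D_0(x)$.** Take $\ell$ steps of Lemma 4.1 and estimate the total decrease. If the estimate is below $0.11\ell$, halt the whole algorithm and output a uniformly chosen starting point of these steps. Otherwise return the endpoint.
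- **Call $\mathsf D_k(x)$.** Compute $y_1=\mathsf D_{k-1}(x)$. With probability $1-p$, return $\mathsf D_{k-1}(y_1)$. With probability $p$, *jump*: return the point of Lemma 4.2 for $y=y_1$, $z=2y_1-x$ and $L=2^{k-1}\ell$.

If the top call returns, output $0$.

**Cost.** The expected number of leaves is at most $(2-p)^m$. There are at most $C\Gamma^{1/5}$ estimates, costing $C\Gamma^{7/10}\le C\ell$ in total. Since $2^m\asymp\Gamma^{1/10}$, the expected cost is at most
$$Cd\sigma^2\Gamma e^{-pm/2}\le Cd\sigma^2\Gamma\exp\big(-c\sqrt{(\log\Gamma)/\Lambda}\big).$$

**Accuracy at a halt.** Call a leaf *unlucky* if its decrease is less than its number of bad starting points minus $0.02\ell$. A step changes $\varphi$ by at most $\sigma$. By Chebyshev's inequality for martingales, a leaf is unlucky with probability at most $10^4\sigma^2/\ell$.

The probability of any unlucky leaf or inaccurate estimate is thus at most $C\sigma^2\Gamma^{-1/10}\le0.01$. Otherwise, a halting leaf has a bad fraction at most $0.14$.

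It remains to show that the algorithm halts. For this analysis, replace inaccurate estimates by exact values. Every returning leaf then decreases $\varphi$ by at least $0.1\ell$.

**A potential for halting.** Suppose a depth-$k$ call starts at $x$ and ends at $y$. If it halts, let $y$ be the start of the halting leaf. Define
$$u=\frac{y-x}{2^k\ell},\qquad D=\frac{10(\varphi(x)-\varphi(y))}{2^k\ell},\qquad 
Z=D+\begin{cases}(1-\|u\|^2)/50&\text{if it returns},\\1&\text{if it halts}.\end{cases}$$
Always $\|u\|\le1$. We claim that, from every start,
$$\mathbb EZ\ge1-k\big[(160p\varsigma)^2+20\gamma\big]. \tag{10}$$
A leaf has $Z\ge1$. At depth $k\ge1$, index the children's quantities by $1$ and $2$. If the first child halts, then $Z=(Z_1+1)/2$.

Otherwise, sample the second child independently of the jump coin, even if the algorithm skips it. Put $\bar Z=(Z_1+Z_2)/2$ and $w=\|u_1-u_2\|=\|y_2-z\|/L\le2$. A jump has $\|u\|^2\le\|u_1\|^2+\|y'-z\|/L$. By (9), it therefore has
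$$Z\ge\frac{D_1+D_2}2+\frac{1-\|u_1\|^2}{50}-15\varsigma w-20\gamma.$$
This and the parallelogram law give the following lower bounds on $Z-\bar Z$.

| Second child | No jump | Jump |
|---|---|---|
| Returns | $w^2/200$ | $-16\varsigma w-20\gamma$ |
| Halts | $0.49$ | $-31\varsigma-20\gamma$ |

Averaged over the coin, the first row is at least
$$w^2/400-16p\varsigma w-20\gamma\ge-(160p\varsigma)^2-20\gamma.$$
The second row averages to at least $-20\gamma$. Induction proves (10).

At depth $m$ we obtain $\mathbb EZ\ge0.98$, while the gap bound gives $D\le0.01$. Hence the algorithm halts with probability at least $0.95$. The actual algorithm succeeds with probability at least $0.94\cdot0.86>2/3$. $\square$

## 5 Smooth and Goldstein Consequences

For $H$-smooth $f$, all gradients on $B(x,\delta)$ are within $H\delta$ of $\nabla f(x)$. Thus
$$\|\nabla f(x)\|\le g_\delta(x)+H\delta.$$
Running Section 4 with radius $\epsilon/(2H)$ and tolerance $\epsilon/2$ proves Theorem 2.2. Applying Theorem 2.1 with $H=\epsilon/\delta$ and tolerance $2\epsilon$ gives the Goldstein lower bound. Both substitutions change $\sigma$, $\Gamma$ and $\Lambda$ only by constant factors. This completes Theorem 2.3. $\square$

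## 6 Open Problems

**The smallest dimension.** Our universal dimension threshold is large and has not been optimized. In which dimension does the rate $\Theta(\epsilon^{-4})$ first hold for reusable Lipschitz samples?

**Complexity beyond the window.** The theorems locate the end of the linear regime up to a constant factor in $\log\Gamma$. They do not determine $N$ beyond it. What is the optimal dependence on the gap there?

## Appendix A. External Tools

**(A1) Spherical log-Sobolev inequality** [BE85]. If $p$ is a positive smooth density for the uniform law on $\mathbb S^{n-1}$, $n\ge4$, then $\int p\log p\le\frac1{2(n-2)}\int\|\nabla_{\mathbb S}p\|^2/p$.

**(A2) Brascamp–Lieb inequality** [BL76]. A Gaussian with covariance $\theta^{-1}I$, conditioned on a convex set of positive volume, has covariance at most $\theta^{-1}I$.

**(A3) Binary data processing.** If an event has probability $p$ under the joint law of two variables and at most $e^{-n}$ under their product law, then $pn\le I+\log2$, where $I$ is their mutual information.

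**(A4) Small balls.** A ball of radius $t<1$ has uniform measure at most $t^{k-1}$ on $\mathbb S^{k-1}$. This follows from monotonicity of surface area for convex bodies.

**(A5) Cubic splines** [dB78]. Let $\mathsf B$ be the tensor product of centered cardinal cubic B-splines, and put $Sg(x)=\sum_{y\in\mu\mathbb Z^d}g(y)\mathsf B((x-y)/\mu)$. Then $Sg$ is $C^2$. Its value at $x$ is a convex combination of at most $4^d$ values $g(y)$, with $\|y-x\|_\infty<2\mu$. Each first or second partial derivative at $x$ is a convex combination of the corresponding difference quotients on these grid points.

**(A6) Adaptive Hellinger bound.** Consider two sequential experiments with the same decision rule. Suppose their next conditional laws have affinity at least $1-e_t$, where $e_t\ge0$ is determined by the history and $\sum_te_t\le e\le1$ always. Backward induction gives transcript affinity at least $1-e$. Their total variation distance is therefore at most $\sqrt{2e}$.

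**(A7) Ball smoothing** [LZJ22, KS24]. Let $f_\rho(x)$ be the average of $f$ on $B(x,\rho)$. It is $C^1$ and $L_0$-Lipschitz, and $|f_\rho-f|\le\rho L_0$. Its gradient is a convex combination of Clarke subgradients on that ball. For uniform $\xi$ and $e\in\mathbb S^{d-1}$, the vector
$$\frac d{2\rho}\big(f_\xi(x+\rho e)-f_\xi(x-\rho e)\big)e$$
has mean $\nabla f_\rho(x)$ and second moment at most $G^2=CdL_0^2$.

**(A8) Online gradient descent** [Zin03]. On $B(0,D)$, start at $0$ and use step size $D/(G\sqrt t)$. If $\mathbb E\|g_i\|^2\le G^2$, the iterates $e_i$ satisfy $\mathbb E\sum_{i\le t}\langle g_i,e_i\rangle\le DG\sqrt t-D\,\mathbb E\|\sum_{i\le t}g_i\|$.

## Appendix B. Global Geometry and Stationary Certificates

The definitions give, for $t\ge1$ and $k\ge0$,
$$t^{3/4}\le\frac{A(tx)}{A(x)}\le t,\qquad1\le\frac{\vartheta(tx)}{\vartheta(x)}\le t^{1/64},\qquad t^{1/2}\le\frac{\varrho(tx)}{\varrho(x)}\le t,$$
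$$\vartheta(x)^{16}\le(1+\min\{x,X\})^{1/4},\qquad K\le K_k\le2K\vartheta(\ell_{k-1})^4,\qquad\vartheta(\ell_k)\le K_k^{1/3}.$$
We use these throughout, together with $X\le2\sigma^2$ and $\beta\le2$.

### B.1 Nesting and depths

**Lemma B.1.** *For large $K$, if $i<j$ are alive at $s$, then $B(\gamma_j,2r_j)\subset B(\gamma_i,r_i/8)$.*

*Proof.* Since $\|e_{i'}\|\le2$ and $2r_j\le a_j$, it suffices to show $\sum_{i<i'\le j}a_{i'}\le r_i/24$. If $i\ge1$ has level $k$, put $x=\min\{u_i,\ell_k/\sqrt{K_k}\}$. If $i=0$, put $x=s$. In both cases $r_i\ge\eta\varrho(x)/2$.

For $i\ge1$, the only possible multiple of $\ell_k$ in the sum is $i'=i+\ell_k$. If it occurs, its age is at most $\ell_{k-1}=x/\sqrt{K_k}$. Hence
$$a_{i'}\le K_k^{-3/8}A(x)\le K^{-1/24}\varrho(x).$$
Every other index has a level $k'$ with $\ell_{k'}\le x$. Indeed, $\ell_{k'}$ divides $i'-i$, and $k'<k$ when $i\ge1$. Its amplitude is at most $A(\ell_{k'}/\sqrt{K_{k'}})\le K^{-1/24}\varrho(\ell_{k'})$.

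At most four amplitudes per level are nonzero. Summing the geometric series bounds the total by $9K^{-1/24}\varrho(x)$, which suffices for large $K$. $\square$

Fix such a $K$.

**Lemma B.2.** *The plateau values have the following properties.*

1. *We have $G_{j-1}\ge G_j\ge V_j\ge-s$. Moreover, $G_j=V_j$ when $u_{j+1}\le5\tau$, and $G_j'\ge1$ when $u_{j+1}\ge3\tau$. The depth $h_j$ vanishes unless $j$ is alive and $u_j\ge2\tau$.*
2. *If $j\ge1$ and $u_j\ge\tau$, some alive $i<j$ satisfies $G_{j-1}+s\le2u_i\le Cu_j\vartheta(u_j)^{10}$.*
3. *We have $|G_j'|\le C\vartheta(\max\{u_{j+1},0\})^{16}$ and $|G_j''|+|G_j'''|\le C$.*

*Proof.* (1) The ordering follows inductively from $V_{j-1}\ge V_j$. If $u_{j+1}\le5\tau$, then $\phi_j=1$. The derivative bound follows inductively from
$$G_j'=\phi_jV_j'+(1-\phi_j)G_{j-1}'-\phi_j'(G_{j-1}-V_j),\qquad\phi_j'\le0.$$
For $u_j\le2\tau$, both $G_{j-1}$ and $G_j$ equal $-s$. After stage $j$ dies, $\phi_j=0$.

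(2) Let $k\ge0$ be least with $\ell_{k-1}\ge2u_j$, and let $i$ be the largest multiple of $\ell_k$ below $j$. Then $u_i\le\ell_k+\ell_{k-1}/2$, so $i$ is alive and $\phi_i=1$. Thus $G_{j-1}\le V_i\le-s+2u_i$.

If $k=0$, then $\ell_k\le Cu_j$. Otherwise $\ell_{k-2}<2u_j$, $K_{k-1}\le C\vartheta(u_j)^4$ and $K_k\le CK_{k-1}^{4/3}$. These give $\ell_k\le Cu_j\vartheta(u_j)^{10}$.

(3) A stage of level $k$ *fades* when its age minus $\ell_k$ lies in $[\ell_{k-1}/2,\ell_{k-1}]$. Let $i\le j$ be the last stage that has not begun to fade, counting stage $0$. If no stage in $(i,j]$ is fading, then $G_j=V_i$ locally.

Otherwise, let $i'\in(i,j]$ be fading and have level $k$. All stages strictly between $i'$ and $i'+\ell_k$ have finished fading. A stage $i'+\ell_k$ would not have begun, so $j<i'+\ell_k$. Therefore $i'$ is unique, $u_{j+1}\ge\ell_{k-1}/2$, and locally
$$G_j=V_i-\phi_{i'}(V_i-V_{i'}),\qquad V_i=G_{i'-1}.$$
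By part (2),
$$0\le V_i-V_{i'}\le C\ell_k\vartheta(\ell_k)^{10}\le C\ell_{k-1}\vartheta(\ell_{k-1})^{16}.$$
The floors have bounded derivatives, and $|\phi_{i'}^{(p)}|\le C\ell_{k-1}^{-p}$. The product rule finishes the proof. $\square$

Every alive $j\ge1$ has $b_j\ge cu_j/\vartheta(u_j)^2$. This is immediate if $u_j\le\ell_k/\sqrt{K_k}$. Otherwise $u_j\ge\ell_{k-1}$, so $K_k\le C\vartheta(u_j)^4$, while $u_j\le2\ell_k$. Consequently
$$b_j\ge cu_j^{7/8},\qquad r_j\ge\frac{cA(u_j)}{\vartheta(u_j)^3}\ge cu_j^{2/3}\ge c. \tag{11}$$
Together with Lemma B.2 and $\vartheta^{13}/\beta\le C\sigma$, this yields
$$h_j\le C\min\{\sigma r_j,\ r_j^2,\ u_jr_j\},\qquad|h_j'|\le Cr_j. \tag{12}$$

### B.2 Motion of the centers

**Lemma B.3.** *For alive $j\ge1$, we have $\|\gamma_j'\|+|r_j'|\le C$. For $p=2,3$, we have $\|\gamma_j^{(p)}\|+|r_j^{(p)}|\le C/u_j$.*

*Proof.* Each of $A$, $\vartheta$ and $m(\cdot,y)$ satisfies $|g^{(p)}(x)|\le Cg(x)/x^p$ for $p\le3$, uniformly in its parameters. The chain rule gives, for $u_i\ge\tau$,
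$$\|(a_ie_i)^{(p)}\|+|r_i^{(p)}|\le C(\beta+u_i^{-1/4})u_i^{1-p}.$$
Only stages with $u_i<4\ell_k$, where $k$ is the level of $i$, contribute to $\gamma_j$. Those with ages in $[x,2x]$ are multiples of a common length exceeding $x/4$, so there are at most five of them. Summation over dyadic age ranges proves the bounds for $p=2,3$.

For $p=1$, stages with $u_i\le4X$ have $\beta\le Cu_i^{-1/4}$, so their contributions sum to at most $C$. The remaining stages are long. There are at most $4M_0$ of them, and their vectors $e_i=(v_i,0)$ are mutually orthogonal. By (4), their total contribution has squared norm at most
$$C(1+\beta^2M_0)\le C\Big(1+\frac{X^{1/2}\min\{n,\sigma^2\}}{\sigma^2}\Big)\le C.\qquad\square$$

### B.3 Proof of Lemma 3.1

**Regularity.** Let $U^\circ$ be $U$ with $\kappa=0$. At a given point, let $j\ge1$ be the largest alive stage with $\|z-\gamma_j\|\le r_j$. If there is none, then locally
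$$U^\circ=G_0+R(\|z\|-r_0/4). \tag{13}$$
This has bounded derivatives of orders one to three, since the ramp vanishes for $\|z\|\le1/8$.

Otherwise, nesting gives the local formula
$$U^\circ=G_{j-1}-h_j\chi_j=(1-\chi_j)G_{j-1}+\chi_jG_j. \tag{14}$$
Lemma B.3 and (11) imply
$$\|D\chi_j\|\le C/r_j,\qquad\|D^2\chi_j\|+\|D^3\chi_j\|\le C\big(r_j^{-2}+(u_jr_j)^{-1}\big).$$
The derivative bounds follow from (12) and Lemma B.2(3).

The terms $Q_j$ have disjoint supports, on which $c\le r_j\le1$. Their derivatives through order three are bounded. Finally, $U\ge G_T\ge V_T\ge-T-2$, and the formula near the origin is immediate.

**Gradient bound away from the gates.** For $1\le j\le T$, put
$$\mathcal D_j=\{2\tau\le u_j\le4\tau,\ \|z-\gamma_{j-1}\|\le r_{j-1},\ \|z-\gamma_j\|\ge r_j/2\}.$$
We show that $\|\nabla U^\circ\|\ge c$ outside $\mathcal Z\cup\bigcup_j\mathcal D_j$.

In case (13), first suppose $u_1\notin[2\tau,3\tau]$. Then $|G_0'|=1$, and the ramp has zero derivative along the bounded vector $(1,r_0'z/(4\|z\|))$. At $z=0$ use $(1,0)$. If instead $u_1\in[2\tau,3\tau]$, being outside $\mathcal D_1$ forces $\|z\|>r_0$. Then $\|\nabla_zU^\circ\|=1$.

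In case (14), differentiate along $(1,\gamma_j'+r_j'(z-\gamma_j)/r_j)$. This vector has bounded norm, and $\chi_j$ has zero derivative along it. The derivative of $U^\circ$ is
$$g=(1-\chi_j)G_{j-1}'+\chi_jG_j'.$$
We may assume $|g|<1/2$. Lemma B.2(1) then gives $u_j>2\tau$ and $u_{j+1}<3\tau$. If $u_{j+1}\ge2\tau$, maximality of $j$ puts the point in $\mathcal D_{j+1}$ or $\mathcal Z$. Hence $u_{j+1}<2\tau$ and $G_j'=-1$.

Here $|G_{j-1}'|\le C$, so $\chi_j\le1-c$. Being outside $\mathcal D_j$ now forces $u_j>4\tau$. Thus $G_{j-1}'\ge1$, which gives $\chi_j\ge1/4$. Also $h_j\ge2\tau$, because $h_j'\ge2$ from age $3\tau$ up to the current age. Since $r_j\le1$ and $|\psi'|\ge c$ where $\psi\in[1/4,1-c]$, we obtain $\|\nabla_zU^\circ\|\ge c$.

The terms proportional to $\kappa$ have gradient at most $C\kappa$. Fix $\kappa$ small enough to preserve half of this lower bound.

**Gradient bound at the gates.** On $\mathcal D_j$, put $y=z-\gamma_j$. The $z$-gradient of the outer ramp ($i=0$), or of a term $-h_i\chi_i$, is a nonnegative multiple of $z-\gamma_i$. It is nonzero only if $i\le j$ is alive and $\|z-\gamma_i\|\ge r_i/4$. Since $\|\gamma_j-\gamma_i\|\le r_i/8$, it follows that $\langle y,\nabla_zU^\circ\rangle\ge0$.

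On $\mathcal D_j$ we have $e_j=(0,w_j)$, and the second block of $\gamma_{j-1}$ is zero. In particular $\|z''\|\le r_{j-1}\le1$. All cutoffs in $Q_{j-1}$ and in summand $j$ of (6) equal one. The terms proportional to $\kappa$ therefore have $z$-gradient
$$2\kappa(z-\gamma_{j-1})-2\kappa a_j(0,w_j)=2\kappa y.$$
Thus $\|\nabla(U+P_w)\|\ge2\kappa\|y\|\ge\kappa r_j\ge c$. $\square$

### B.4 Proof of Lemma 3.2

Let $j$ be the first alive stage with $j\ge J$. This index depends only on $s$. If there is none, then $U=U^{<J}$ at the point.

By nesting, $U-U^{<J}$ vanishes unless $\|z-\gamma_j\|\le2r_j$. The alive stage $i<j$ supplied by Lemma B.2(2) must satisfy $i<J$. Consequently
$$|U-U^{<J}|\le G_{j-1}+s+C\le Cu_j^{5/4},\qquad0<u_J\le Cu_j^{5/4}. \tag{15}$$

If $u_j\ge1/(2K)$, the first block of $\gamma_j$ is $a_jv_j$ plus a function of the earlier keys. If $u_j<1/(2K)$, then stage $j-1$ is alive, so $j=J$. In that case the second block of $\gamma_j$ is $a_Jw_J$. In both cases, (3) and (A4) give
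$$\mathbb P(\|z-\gamma_j\|\le2r_j)\le\big(2\eta/\vartheta(b_j)\big)^{n/2}.$$

For $0\le x\le T$,
$$\vartheta(x)^{n/2}\ge\big(1+\tfrac12\min\{x,X\}\big)^{n/128}\ge c(1+x)^8.$$
For $x\le X$, the last step uses $n\ge1024$. For $x>X$, it uses $X^{n/256}\ge T^8$, from (2).

Since $cu_j^{7/8}\le b_j\le T$, the hitting probability is at most $C(2\eta)^{n/2}u_j^{-7}$. With (15), we obtain
$$\mathbb E(U-U^{<J})^2\le C(2\eta)^{n/2}u_j^{-9/2}\le\frac{C(2\eta)^{n/2}}{1+u_J^2}.$$
Finally, membership in $\mathcal Z$ confines $v_T$ to a ball of radius $\eta$ determined by the earlier keys. By (A4), this has probability at most $\eta^{n/2}$. $\square$
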